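# Group Sparse Recovery in All Block Norms at Once: A Greedy Algorithm and the Optimal Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study decoders whose single output is instance optimal in many decomposable norms simultaneously. The groups have at most $k$ entries and are divided into types. Groups of one type $\tau$ have a common size $d_\tau$ and carry a common norm, which is arbitrary and unknown to both encoder and decoder. We give a greedy polynomial-time decoder whose error, for every signal and in every such norm, is at most $1+\varepsilon$ times the error of best group $k$-sparse approximation. It uses $O(\varepsilon^{-4}\sum_\tau d_\tau k\log(1+g_\tau/k))$ measurements, where $g_\tau$ is the number of groups of type $\tau$. For fixed $\varepsilon$, this order is optimal among all matrices and decoders. For $g$ groups of one type and size $\alpha$, the optimal order is therefore $\alpha k\log(1+g/k)$. In this case we also determine, up to a logarithmic factor in the number of measurements, how the error constant must depend on the norm when fewer measurements are taken. In the same case, we show that randomization saves at most logarithmic factors for the class of all block norms, and we find the exact randomized order for Hilbertian block norms.

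**Keywords:** compressed sensing; group sparsity; decomposable norm; instance optimality; greedy algorithm; expander; barycentric spanner

**MSC:** 41A65; 41A46; 94A12; 68P30

## 1. Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ is observed through

$$y=\Phi x+e,$$

where $\Phi\in\mathbb R^{m\times n}$ is the encoder and $e$ is noise. A decoder $\Delta:\mathbb R^m\to\mathbb R^n$ returns $x^*=\Delta(y)$. The pair $(\Phi,\Delta)$ is instance optimal in a norm if, for $e=0$, its error is at most a constant times the error of best $k$-sparse approximation in that norm [1]. For the $l_1$-norm, order $k\log(2n/k)$ measurements are sufficient and necessary [1–4].

Many signals have their large entries in a few prescribed groups [5]. We use the setting of Ahsen and Vidyasagar [6]. Let $\mathcal G=\{G_1,\dots,G_g\}$ be a partition of $[n]=\{1,\dots,n\}$, and assume that $\alpha:=\max_i|G_i|\le k$. We write $x_i\in\mathbb R^{|G_i|}$ for the part of $x$ on $G_i$. For $S\subseteq[g]$, the signal $x_S$ agrees with $x$ on the groups in $S$ and vanishes elsewhere. Logarithms are natural, and $c$ denotes positive absolute constants that may change from line to line.

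**Definition 1.** *A norm on $\mathbb R^n$ is decomposable if $\|x\|_A=\sum_iN_i(x_i)$ for some norms $N_i$, called its block norms. The group $k$-sparsity index is*

$$\sigma_{k,\mathcal G}(x)_A:=\min\Big\{\|x-x_S\|_A:\ \sum_{i\in S}|G_i|\le k\Big\}.$$

Ahsen and Vidyasagar obtained error bounds in decomposable norms for convex minimization. Shao, Wei, Ye and Xing [7], building on Zhang [8], did so for Group Orthogonal Matching Pursuit (GOMP). In their result, $\delta_j$ is the group restricted isometry constant of order $j$. We write $\kappa_A$ for the ratio of the largest to the smallest value of $\|z\|_A/\|z\|_2$ over nonzero group $k$-sparse signals $z$.

**Theorem 1** ([7], noiseless case)**.** *Let $0<\delta\le1$ and $\beta=\lceil16+15\delta\rceil$, and suppose that $\delta_{k\alpha}+(1+\delta)\delta_{\beta k\alpha}\le\delta$. After $(\beta-1)k$ iterations, the output of the GOMP satisfies, for every decomposable norm,*

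$$\|x-x^*\|_A\le\Big(1+\kappa_A\sqrt{2\beta\alpha-1}\,(1+\delta)\big(1+\sqrt{11+20\delta}\big)\Big)\sigma_{k,\mathcal G}(x)_A .$$

The GOMP never uses the norm $\|\cdot\|_A$, so one output serves all norms. However, the constant is unbounded over these norms. If a group consists of the channels of a multichannel signal, a change of units in one channel already makes $\kappa_A$ arbitrarily large.

We ask whether one output can be nearly best in all norms with one constant, and how many measurements this takes.

Some relation between the block norms is needed. A decomposable norm can put almost all of its weight on a single group. A guarantee for all decomposable norms thus forces exact recovery of every group, and hence $m\ge n$. The following definition lets us specify which groups are measured alike.

**Definition 2.** *A typing is a partition of $[g]$ into sets $\tau$, called types, such that the $g_\tau$ groups of type $\tau$ have a common size $d_\tau$. A norm is typed if*

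$$\|x\|_A=\sum_\tau\sum_{i\in\tau}N_\tau(x_i),$$

*where each $N_\tau$ is an arbitrary norm on $\mathbb R^{d_\tau}$. A block norm is Hilbertian if it comes from an inner product.*

For example, one may take one type for each group size. If every group is its own type, all decomposable norms are typed.

**Definition 3.** *A pair $(\Phi,\Delta)$ is $C$-universal for a class of norms if*

$$\|x-\Delta(\Phi x)\|_A\le C\,\sigma_{k,\mathcal G}(x)_A\tag{1}$$

*for every $x$ and every norm in the class.*

We will show that the cost of universality for typed norms is

$$M:=\sum_\tau d_\tau\,k\log\Big(1+\frac{g_\tau}{k}\Big).$$

We first describe the method for one type, consisting of $g$ groups of size $d$. Put $s=\lfloor k/d\rfloor$.

Consider a bipartite graph with left vertices $[g]$, right vertices $[R]$ and left degree $r$. Let $\Gamma(I)$ be the set of neighbors of $I\subseteq[g]$. The graph is a *$(t,\theta)$-expander* if $|\Gamma(I)|\ge(1-\theta)r|I|$ whenever $|I|\le t$. For $1\le t\le g/2$ and $0<\theta<1$, the probabilistic method gives such graphs with

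$$R\le c\,\theta^{-2}\,t\log(g/t);\tag{2}$$

see [9]. Our encoder records the $R$ blocks

$$(Wx)_l=\frac1r\sum_{i:\ l\in\Gamma(i)}x_i\in\mathbb R^d,\qquad l\in[R],$$

and so takes $dR$ measurements.

A *barycentric spanner* of a finite family in $\mathbb R^d$ will mean a subfamily of at most $d$ vectors such that every member of the family is a linear combination of them with coefficients in $[-2,2]$. One always exists and can be found with polynomially many arithmetic operations [10]. The spanner of an empty or identically zero family is empty. This notion involves no norm.

---

**Algorithm 1** Barycentric Group Pursuit (BGP)

**Input:** blocks $y_1,\dots,y_R\in\mathbb R^d$, the expander, and the parameters $s,\theta$.

**Step 1 (peeling).** Set $\Omega=\emptyset$. Repeat $L=sr+\lceil2sr/\theta\rceil$ times: find a barycentric spanner of $(y_l)_{l\notin\Omega}$ and add its indices to $\Omega$.

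**Step 2 (pursuit).** Set $I=\emptyset$. While some $i\notin I$ has $|\Gamma(i)\cap\Omega|>2\theta r$, add $i$ to $I$ and add $\Gamma(i)$ to $\Omega$.

**Step 3 (update).** Choose disjoint sets $P_i\subseteq\Gamma(i)$, $i\in I$, with $|P_i|\ge(1-2\theta)r$. Find the signal $x^*$ supported on $I$ such that

$$\sum_{l\in P_i}(Wx^*)_l=\sum_{l\in P_i}y_l\qquad(i\in I).$$

**Output:** $x^*$.

---

Different types are encoded and decoded separately, and types with few groups are measured directly. Thus the measurement vector also consists of blocks attached to types. We define $\|e\|_A$ by applying $N_\tau$ to each block of type $\tau$ and summing.

**Theorem 2.** *Fix a group structure with $\alpha\le k$, a typing, and $0<\varepsilon\le1$. There is a matrix $\Phi$ with $m\le c\,\varepsilon^{-4}M$ rows for which the decoder $\Delta$ described above satisfies*

$$\|x-\Delta(\Phi x+e)\|_A\le(1+\varepsilon)\,\sigma_{k,\mathcal G}(x)_A+4\|e\|_A\tag{3}$$

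*for all $x$, all $e$ and all typed norms. The encoder satisfies $\|\Phi z\|_A\le\|z\|_A$. The decoder uses a number of arithmetic operations polynomial in $n$ and $1/\varepsilon$.*

The next theorem gives the matching lower bound. It assumes neither robustness nor computability of the decoder.

**Theorem 3.** *Fix a group structure with $\alpha\le k$ and a typing. If $(\Phi,\Delta)$ is $C$-universal for the typed norms with Hilbertian block norms, then*

$$m\ge\frac{M}{16\log(4C+5)}\qquad\text{and}\qquad m\ge\sum_\tau d_\tau\min\{g_\tau,k/2\}.$$

The remaining results concern the *block-sparse case*. Here there is one type, all groups have size $\alpha$, and $k=s\alpha$ with $1\le s\le g$. We then write $\|x\|_N=\sum_iN(x_i)$, and we write $\sigma_s(x)_N$ for the sparsity index.

**Corollary 1** (Block sparsity)**.** *In the block-sparse case, fix $C>1$. The least number of rows of a pair that is $C$-universal for all block norms has order $\alpha k\log(1+g/k)$, with implied constants depending only on $C$.*

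Thus the product $k\alpha$ in the hypothesis of Theorem 1 is the correct scale for universality. At that scale, up to a logarithm, the factor $\kappa_A\sqrt\alpha$ can be removed.

With fewer measurements, a factor linear in the conditioning of the norm is unavoidable. Let $\operatorname{cond}(N)$ be the ratio of the maximum to the minimum of $N$ on the Euclidean unit sphere.

**Theorem 4.** *In the block-sparse case, let $q$ be an integer with $1\le q\le\min\{\alpha,g/s\}$.*

1. *There is a pair with $m\le c\,qk\log(2g/(qs))$ and a polynomial-time decoder such that, for all $x$ and all norms $N$,*
$$\|x-\Delta(\Phi x)\|_N\le\Big(2+\frac{2\operatorname{cond}(N)}q\Big)\sigma_s(x)_N .$$
*The same matrix admits a $4$-universal decoder for any $q$ prescribed block norms.*
2. *For every $\Lambda\ge1$ there is a family of at most $2q$ Hilbertian norms with $\operatorname{cond}(N)\le\Lambda$ such that every $C$-universal pair for this family with $m<qk/2$ has $C\ge\Lambda/(4q)$.*

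Taking $q=1$ in the first part shows that a decoder that is told the norm needs only $O(k\log(2g/s))$ measurements. The additional factor $\alpha$ in Corollary 1 is therefore the cost of requiring a single output.

Finally, call a random pair *$C$-universal in probability* for a class if, for each fixed $x$, with probability at least $2/3$, inequality (1) holds for all norms of the class simultaneously. Random decoders are assumed to be jointly measurable.

**Theorem 5.** *In the block-sparse case, let $C\ge1$.*

1. *Every pair that is $C$-universal in probability for all block norms has*
$$m\ge c\,C^{-4}\min\Big\{\frac{\alpha k}{\log(2k)},\,n\Big\}.$$
2. *Put $M_1=k\log(2g/s)+\alpha\min\{\alpha,g\}$. There is a pair with $m\le cM_1$ that is $5$-universal in probability for the block norms that embed isometrically in $L_1$, which include all Hilbertian norms. Conversely, $C$-universality in probability for the Hilbertian block norms requires $m\ge cM_1/\log(10C+10)$.*

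We do not claim that the decoder in the second part is efficient.

We now discuss related work. Measurement bounds for a fixed block norm appear in [5,11] for Euclidean blocks and in [12] for $l_1$ blocks. Expanders were applied to group sparsity in [12–14]. Randomized recovery in a fixed general norm was studied in [15]. To our knowledge, earlier work does not give one output with a constant independent of the block norm, or a lower bound for this problem. For $\alpha=1$ and one type, Theorem 2 reduces to a known guarantee of Indyk and Ružić [16].

Several of our tools are known. The counting of repeated edges is from [9]. Repeatedly peeling a small representative subset to tolerate outliers is an idea of Agarwal, Har-Peled and Yu [17]. Step 2 resembles Viderman's procedure for locating erasures in expander codes [18]. The packing and multiscale arguments follow [3,4]. Cauchy medians are due to Indyk [19] and were applied to subspaces in [15].

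The paper is organized as follows. Section 2 derives Theorem 2 from an error estimate for Steps 2 and 3. Section 3 proves Theorems 3 and 4, and Section 4 proves Theorem 5. Section 5 concludes. Appendix A contains combinatorial lemmas, and Appendix B proves the error estimate.

## 2. Proof of Theorem 2

Consider one type, and let $y=Wx+e$. For any family $z$ of vectors in $\mathbb R^d$, write $\|z\|_N=\sum_iN(z_i)$. Let $\sigma_s(x)_N=\min_{|S|\le s}\|x-x_S\|_N$.

If a scalar matrix $B$ has absolute column sums at most $\gamma$, the triangle inequality gives

$$\|Bz\|_N\le\gamma\|z\|_N\quad\text{for every norm }N.\tag{4}$$

In particular, $\|Wz\|_N\le\|z\|_N$. If $S$ attains $\sigma_s(x)_N$, then $Wx_S$ vanishes outside $\Gamma(S)$. Hence

$$|\Gamma(S)|\le sr,\qquad\sum_{l\notin\Gamma(S)}N(y_l)\le\sigma_s(x)_N+\|e\|_N.\tag{5}$$

The following estimate allows any initial set in place of the result of Step 1. It is proved in Appendix B.

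**Theorem 6.** *Let the graph be a $(t,\theta)$-expander, where $0<\theta<1/12$ and $t\ge2s$ is an integer. Let $\Omega_0\subseteq[R]$ satisfy $|\Omega_0|<\theta rt$. Then Steps 2 and 3, started from $\Omega=\Omega_0$, are well defined and run in polynomial time. If a norm $N$ and a number $\eta\ge0$ satisfy $N(y_l)\le\eta/(sr)$ for all $l\notin\Omega_0$, then*

$$\|x-x^*\|_N\le\frac{\sigma_s(x)_N+\eta+2\|e\|_N}{1-12\theta}.$$

Step 1 provides one initial set that is suitable for every norm.

**Lemma 1.** *Let $0<\theta\le1/2$. The set $\Omega_0$ produced by Step 1 has at most $3kr/\theta$ elements. For every norm $N$ and every $l\notin\Omega_0$,*

$$N(y_l)\le\frac{\theta}{sr}\big(\sigma_s(x)_N+\|e\|_N\big).$$

**Proof.** Let $D_1,\dots,D_L$ be the index sets of the successive spanners. They are disjoint and have at most $d$ elements each. Since $L\le3sr/\theta$ and $sd\le k$, the size bound follows.

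An index $l\notin\Omega_0$ was present in every round. Therefore

$$N(y_l)\le2\sum_{l'\in D_j}N(y_{l'})\qquad(j=1,\dots,L).$$

Choose $S$ as in (5). At most $sr$ of the sets $D_j$ meet $\Gamma(S)$, so at least $2sr/\theta$ of them avoid it. Summing the last inequality over those sets and using (5), we obtain

$$\frac{2sr}\theta N(y_l)\le2\big(\sigma_s(x)_N+\|e\|_N\big).\qquad\square$$

**Proof of Theorem 2.** Put $\theta=\varepsilon/25$ and $t=\lceil4k/\theta^2\rceil$. Fix a type $\tau$, and let $s_\tau=\lfloor k/d_\tau\rfloor$. Subscripts $\tau$ will denote restriction to this type.

If $g_\tau<2t$, we measure all entries of the type and output the measurements. The error is $\|e_\tau\|_{N_\tau}$. The number of rows is at most $c\,\varepsilon^{-2}d_\tau k\log(1+g_\tau/k)$, because

$$k\log(1+g_\tau/k)\ge(\log2)\min\{g_\tau,k\}.$$

If $g_\tau\ge2t$, we use a $(t,\theta)$-expander and Algorithm 1. By (2), this takes at most $c\,\varepsilon^{-4}d_\tau k\log(1+g_\tau/k)$ rows. Lemma 1 gives $|\Omega_0|<\theta rt$. Together with Theorem 6, it gives, for every $N_\tau$,

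$$\|x_\tau-x^*_\tau\|_{N_\tau}\le\frac{1+\theta}{1-12\theta}\,\sigma_{s_\tau}(x_\tau)_{N_\tau}+\frac{2+\theta}{1-12\theta}\,\|e_\tau\|_{N_\tau}.$$

Since $\theta\le1/25$, the two coefficients are at most $1+25\theta=1+\varepsilon$ and $4$, respectively.

A set of groups of total size at most $k$ contains at most $s_\tau$ groups of type $\tau$. Hence

$$\sum_\tau\sigma_{s_\tau}(x_\tau)_{N_\tau}\le\sigma_{k,\mathcal G}(x)_A,$$

and summing over the types proves (3). The bound on $\|\Phi z\|_A$ follows from (4). Step 1 consists of polynomially many spanner computations, which proves the claim about running time. $\square$

## 3. Proofs of Theorems 3 and 4

If (1) holds for all typed norms, it also holds when the $N_\tau$ are seminorms. To see this, apply it to $(N_\tau^2+\delta\|\cdot\|_2^2)^{1/2}$ and let $\delta\to0$. The same is true within the Hilbertian class.

The idea of the lower bound is to write one coordinate functional as a sum of $d$ functionals, each of which sees only $s$ large groups. A single output must be accurate for all of them, so it must resolve $ds$ groups in that coordinate.

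**Lemma 2.** *Assume the hypothesis of Theorem 3. Fix a type $\tau$, put $d=d_\tau$ and $s=\lfloor k/d\rfloor$, and fix $a\in[d]$. For $h\in\ker\Phi$, let $u\in\mathbb R^\tau$ list the $a$-th coordinates of the blocks $h_i$, $i\in\tau$. Then*

$$\|u\|_1\le C\|u_{\tau\setminus T}\|_1\qquad\text{for every }T\subseteq\tau\text{ with }|T|\le(d+1)s.$$

**Proof.** For a linear functional $f$ on $\mathbb R^d$, write $f(x)=(f(x_i))_{i\in\tau}$. Apply (1) with the seminorm $|f|$ on type $\tau$ and zero on the other types. This gives

$$\|f(x-\Delta(\Phi x))\|_1\le C\min_{|S|\le s}\|f(x)_{\tau\setminus S}\|_1.\tag{6}$$

Let $\mathbf e_j$ be the standard basis of $\mathbb R^d$, with coordinate functionals $\pi_j$. Define

$$v_a=\mathbf e_a,\qquad f_a=\pi_a-\sum_{j\ne a}\pi_j,\qquad\text{and}\qquad v_j=\mathbf e_a+\mathbf e_j,\quad f_j=\pi_j\quad(j\ne a).$$

Then $(f_j)$ is the dual basis of $(v_j)$, and $\sum_jf_j=\pi_a$.

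Split $T$ into sets $T_0,T_1,\dots,T_d$ of size at most $s$. Define a signal by

$$x_i=u_iv_j\quad(i\in T_j,\ j\ge1),\qquad x_i=u_iv_a\quad(i\in\tau\setminus T),$$

and $x_i=0$ on all other groups. The signals $x$ and $x-h$ have the same measurements, and hence the same output $x^*$.

The vector $\pi_a(x-h)$ is supported on $T_0$. By (6), $\pi_a(x^*)=\pi_a(x-h)$. Thus $\pi_a(x-x^*)=u$.

For $j\ne a$, the vector $f_j(x)$ is supported on $T_j$, so (6) gives $f_j(x-x^*)=0$. Consequently $u=f_a(x-x^*)$. Outside $T_a$, the vector $f_a(x)$ equals $u_{\tau\setminus T}$. One more application of (6) finishes the proof. $\square$

**Proof of Theorem 3.** Let $K_{\tau,a}\subseteq\mathbb R^\tau$ be the subspace of all vectors $u$ arising in Lemma 2. Since $\ker\Phi\subseteq\bigoplus_{\tau,a}K_{\tau,a}$, we have

$$m\ge\sum_\tau\sum_{a=1}^{d_\tau}\operatorname{codim}K_{\tau,a}.$$

For $d\le k$, we have $(d+1)\lfloor k/d\rfloor\ge\lceil k/2\rceil+1$. Hence Lemma A4 applies to each $K_{\tau,a}$. Summing its two conclusions proves the theorem. $\square$

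Corollary 1 follows from Theorems 2 and 3.

**Proof of Theorem 4.** For the first part, put $\theta=1/24$ and $t=48qs+1$. If $g<2t$, we measure all entries, using $O(qk)$ rows. Otherwise, we use a $(t,\theta)$-expander, and (2) gives the stated number of rows.

Let $\Omega_0$ index the $(q+1)sr$ blocks $y_l$ of largest Euclidean length, or all blocks if there are fewer. Scale $N$ so that

$$\|v\|_2\le N(v)\le\operatorname{cond}(N)\|v\|_2.$$

Suppose that $l\notin\Omega_0$, and take $S$ as in (5). At least $qsr$ indices of $\Omega_0$ lie outside $\Gamma(S)$, so $\|y_l\|_2\le\sigma_s(x)_N/(qsr)$. Theorem 6 with $\eta=\operatorname{cond}(N)\sigma_s(x)_N/q$ gives the error bound.

For $q$ prescribed norms, let $\Omega_0$ instead collect the $2sr$ largest blocks in each norm. The same argument allows $\eta=\sigma_s(x)_N$ for each of these norms, which gives the constant $4$. In both constructions, $|\Omega_0|\le2qsr<\theta rt$.

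For the second part, put $\rho=\lfloor\alpha/q\rfloor$. Divide the first $q\rho$ coordinates of $\mathbb R^\alpha$ into $q$ segments of length $\rho$. Let $\pi_j:\mathbb R^\alpha\to\mathbb R^\rho$ now denote restriction to the $j$-th segment, and put $F_a=\pi_a-\sum_{j\ne a}\pi_j$. The matrices $\pi_j^{\mathsf T}\pi_j$ and $F_j^{\mathsf T}F_j/q$, $j\in[q]$, are orthogonal projections. For each such projection $P$, define

$$N_P(v)=\big(\|Pv\|_2^2+\Lambda^{-2}\|v-Pv\|_2^2\big)^{1/2}.$$

These norms form our family. Write $\|z\|_{2,1}=\sum_i\|z_i\|_2$, and let maps on $\mathbb R^\alpha$ act on signals block by block. If $Pz$ has at most $s$ nonzero blocks, universality gives

$$\|P(z-\Delta(\Phi z))\|_{2,1}\le C\Lambda^{-1}\|z\|_{2,1}.\tag{7}$$

Choose disjoint sets $T_1,\dots,T_q$ of $s$ groups each. The signals supported on these groups and on their first $q\rho$ coordinates form a space of dimension $q^2s\rho\ge qk/2>m$. This space contains a nonzero $h\in\ker\Phi$. Choose $a$ so that $u=\pi_ah$ satisfies $\|h\|_{2,1}\le q\|u\|_{2,1}$.

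Put $x_i=\pi_a^{\mathsf T}u_i$ on $T_a$, put $x_i=(\pi_a^{\mathsf T}+\pi_j^{\mathsf T})u_i$ on $T_j$ for $j\ne a$, and put $x_i=0$ elsewhere. Then $\|x\|_{2,1}\le\sqrt2\|u\|_{2,1}$ and $\pi_a(x-h)=0$. Moreover, $F_ax$ is supported on $T_a$, and $\pi_jx$ is supported on $T_j$ for $j\ne a$.

The common output $x^*$ for $x$ and $x-h$ satisfies

$$u=\pi_ax^*+F_a(x-x^*)+\sum_{j\ne a}\pi_j(x-x^*).$$

We apply (7) with $z=x-h$ to the first term and with $z=x$ to the others. Dividing by $\|u\|_{2,1}>0$ yields

$$1\le\frac C\Lambda\Big((\sqrt2+q)+\sqrt{2q}+\sqrt2(q-1)\Big)\le\frac{4qC}\Lambda.\qquad\square$$

## 4. Proof of Theorem 5

In the lower bounds, $x$ is random and independent of $(\Phi,\Delta)$. The decoder then still succeeds with probability at least $2/3$. As in Section 3, success implies (1) for seminorms as well.

We use the following observation twice. Suppose that $x$ is standard Gaussian on a subspace of dimension greater than $m$. Its conditional law given $\Phi,\Delta,\Phi x$ has no atoms, so exact recovery has probability zero. Applying this to signals on $s$ fixed groups shows that $m\ge k$ in both parts of the theorem.

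**Proof of part 1.** Each group will contain a fixed label and a Gaussian vector. Some seminorms force exact recovery of the labels. Another seminorm ties each label to its Gaussian vector.

Put $\mu=1/(16C)$ and $\rho=\lceil c_1C^2\log(2k)\rceil$, where $c_1$ is a sufficiently large absolute constant. If $\alpha<2\rho$, the bound $m\ge k$ suffices. Otherwise, put

$$\nu=\lfloor\alpha/(2\rho)\rfloor,\qquad D=\lceil\alpha/2\rceil,\qquad H=\min\{\nu s,g\}\le k.$$

Write a block as $(u,w)\in\mathbb R^{\lfloor\alpha/2\rfloor}\times\mathbb R^D$. Choose $\nu$ disjoint segments of $\rho$ coordinates in the first factor. There are unit vectors $u_1,\dots,u_H$, each supported on one segment and with at most $s$ per segment, such that $|\langle u_i,u_j\rangle|\le\mu$ for $i\ne j$. Indeed, normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $w_1,\dots,w_H$ be independent standard Gaussian vectors in $\mathbb R^D$. Put $x_i=(u_i,w_i)$ for $i\le H$, and $x_i=0$ otherwise. Since $D\ge\rho$, Gaussian tail bounds and a union bound show that, with probability at least $5/6$,

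$$\tfrac12\sqrt D\le\|w_j\|_2\le2\sqrt D,\qquad|\langle w_i,w_j\rangle|\le\mu\|w_j\|_2^2\quad(i\ne j).\tag{8}$$

With probability at least $1/2$, both (8) holds and the decoder succeeds. We work on this event and write $x_i^*=(u_i^*,w_i^*)$.

First, take as seminorm the Euclidean length on one segment. The sparsity index of $x$ is then zero, so $x^*$ agrees with $x$ on that segment. It follows that $\langle u_j^*,u_j\rangle=1$ for all $j\le H$.

Second, define

$$\varphi_j(u,w)=\langle u,u_j\rangle-\frac{\langle w,w_j\rangle}{\|w_j\|_2^2},\qquad N=\max_{j\le H}|\varphi_j|.$$

We have $\varphi_j(x_j)=0$, and $N(x_i)\le2\mu$ for every $i$. Therefore

$$\sum_{j\le H}|\varphi_j(x_j^*)|\le\|x-x^*\|_N\le2\mu CH=H/8.$$

At least $3H/4$ indices thus have $|\varphi_j(x_j^*)|\le1/2$. For these indices,

$$\langle w_j^*,w_j\rangle\ge\tfrac12\|w_j\|_2^2\ge D/8.$$

Third, the seminorm $(u,w)\mapsto\|w\|_2$ gives

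$$\sum_{j\le H}\|w_j^*\|_2\le(C+1)\sum_{j\le H}\|w_j\|_2\le4CH\sqrt D.$$

So at least $3H/4$ indices have $\|w_j^*\|_2\le16C\sqrt D$.

On the whole probability space, let $\omega_j=w_j^*/\|w_j^*\|_2$, with $\omega_j=0$ if $w_j^*=0$. On our event, at least $H/2$ indices satisfy $\langle\omega_j,w_j\rangle\ge\sqrt D/(128C)$. Hence

$$\mathbb E\sum_{j\le H}\langle\omega_j,w_j\rangle^2\ge\frac{HD}{2^{16}C^2}.\tag{9}$$

Now condition on $(\Phi,\Delta)$, and let $\mathbf w=(w_1,\dots,w_H)$. The vectors $\omega_j$ are functions of $Q\mathbf w$, where $Q$ is an orthogonal projection on $\mathbb R^{HD}$ of rank at most $m$. The vector $\mathbf w-Q\mathbf w$ is independent of $Q\mathbf w$, is centered, and has covariance at most the identity. The left side of (9) is therefore at most

$$\mathbb E\|Q\mathbf w\|_2^2+H\le m+H.$$

For large $c_1$ we have $D\ge2^{17}C^2$, so $m\ge HD/(2^{17}C^2)$. The claim follows from $D\ge\alpha/2$ and $H\ge\min\{k/(4\rho),g\}$. $\square$

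**Proof of part 2.** We begin with the upper bound. If $g\le\alpha$, we measure all entries. Otherwise, regard $x$ as a $g\times\alpha$ matrix with rows $x_i$. Measure $y=Zx$, where $Z$ is an $R\times g$ matrix of independent standard Cauchy variables. We take $R$ odd and of order $\alpha+s\log(2g/s)$, with a sufficiently large constant. Then $m=\alpha R\le cM_1$.

Let $\operatorname{med}(v)$ be the median of the absolute values of the entries of $v$. For $z\in\mathbb R^g$, each entry of $Zz$ is distributed as $\|z\|_1\xi$, where $\xi$ is standard Cauchy. Also,

$$\mathbb P(|\xi|\le1/2)<0.3,\qquad\mathbb P(|\xi|\le2)>0.7.$$

For $|S|=s$, let $V_S$ be the sum of the column space of $x$ and $\mathbb R^S$. The slabs $\{\zeta:|\langle\zeta,z\rangle|\le1\}$, $z\in V_S$, form a class of VC dimension $O(\alpha+s)$. By the Vapnik–Chervonenkis inequality [20], when $R$ is at least a sufficiently large multiple of this dimension, their empirical frequencies are all within $0.1$ of their probabilities, except with probability $\exp(-cR)$. A union bound over $S$ shows that, with probability at least $2/3$,

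$$\tfrac12\|z\|_1\le\operatorname{med}(Zz)\le2\|z\|_1\qquad\text{for all }z\in\bigcup_SV_S.\tag{10}$$

The decoder returns the matrix $x^*$ of least Euclidean norm in the closed convex set defined by

$$\|x^*f-u\|_1\le2\operatorname{med}(yf-Zu)\qquad\text{for all }f\in\mathbb R^\alpha\text{ and all }s\text{-sparse }u.$$

It returns zero if this set is empty. Under (10), the set contains $x$. Taking $u$ to be a best $s$-term approximation of $xf$, we obtain $\|x^*f-u\|_1\le4\|xf-u\|_1$. Thus

$$\|(x-x^*)f\|_1\le5\sum_{i\notin S}|\langle x_i,f\rangle|\qquad\text{for all }f\text{ and all }|S|\le s.$$

A norm that embeds isometrically in $L_1$ has the form $N(v)=\int|\langle v,f\rangle|\,d\varpi(f)$ for a positive measure $\varpi$. Integrating the last inequality proves the upper bound.

For the lower bound, let $x$ have $\min\{\alpha,g\}$ independent Gaussian rows and no other nonzero rows. These rows are almost surely linearly independent. Hence there is a basis $f_1,\dots,f_\alpha$ such that each $xf_j$ has at most one nonzero entry. The seminorms $|\langle\cdot,f_j\rangle|$ then force $x^*=x$. By the observation at the start of this section, $m\ge\alpha\min\{\alpha,g\}$.

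It remains to obtain the term $k\log(2g/s)$. Since $m\ge k$, we may assume that $p=\lfloor g/s\rfloor\ge16$. Take the set $\mathcal C$ of Lemma A3 with $\ell=k$, placing $s$ of its segments in each of the $\alpha$ columns. Every matrix in $\mathcal C$ then has $s$-sparse columns. Below, $\|\cdot\|_1$ is the entrywise norm.

Put $\lambda=1/(10C+10)$. Let $X_0,\dots,X_{J-1}$ be uniform on $\mathcal C$, and let $U$ be uniform on the $l_1$ unit ball, all independent. Define

$$Y_j=\sum_{i=j}^{J-1}\lambda^{i-j}X_i+\lambda^{J-j}U.$$

Then $\|Y_j-X_j\|_1\le2\lambda$. Summing (1) over the coordinate seminorms shows that, with probability at least $2/3$,

$$\|\Delta(\Phi Y_j)-X_j\|_1\le2(C+1)\lambda<1/4.$$

This determines $X_j$. The vector $\Phi Y_j$ can be computed from $\Phi Y_0$ and $X_0,\dots,X_{j-1}$. Fano's inequality and the chain rule for mutual information give

$$\mathrm I(X_0,\dots,X_{J-1};\Phi Y_0\mid\Phi,\Delta)\ge J\Big(\frac23\log|\mathcal C|-\log2\Big)\ge\frac{Jk\log p}{12}.$$

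To bound this information from above, replace $\Phi$ by a matrix $Q$ whose rows form an orthonormal basis of its row space. For fixed $Q$, the information is the difference of the differential entropies of $QY_0$ and $\lambda^JQU$. We have $\|QY_0\|_2\le2$, and the density of $QU$ is bounded in terms of $n$ alone. The difference is therefore at most $mJ\log(1/\lambda)+c(n)$, where $c(n)$ does not depend on $J$ or $Q$. Letting $J\to\infty$ gives

$$m\log(10C+10)\ge\frac{k\log p}{12}.\qquad\square$$

## 5. Conclusions

One greedy reconstruction can be $(1+\varepsilon)$-instance optimal and robust in all typed decomposable norms at once. For every group structure with groups of size at most $k$, every typing and fixed $\varepsilon$, the BGP achieves this with the optimal order of measurements. In the block-sparse case, a decoder that does not know the norm and uses substantially fewer measurements must have a worst-case constant that grows linearly with the condition number of the norm.

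Logarithmic gaps remain in the measurement bounds of Theorem 4, and between Theorem 2 and the first part of Theorem 5. We have not optimized the dependence on $\varepsilon$. We also do not know whether the randomized bound for Hilbertian norms can be attained by a polynomial-time decoder.

## Appendix A

The first two lemmas concern a $(t,\theta)$-expander of left degree $r$. All four use standard arguments, which we include for completeness.

**Lemma A1.** *If $|I|\le t$, one can find in polynomial time disjoint sets $P_i\subseteq\Gamma(i)$, $i\in I$, with $|P_i|\ge(1-2\theta)r$.*

**Proof.** Let $J\subseteq I$ be nonempty. The number of right vertices with exactly one neighbor in $J$ is at least

$$2|\Gamma(J)|-r|J|\ge(1-2\theta)r|J|.$$

So some $i\in J$ has at least $(1-2\theta)r$ neighbors outside $\Gamma(J\setminus\{i\})$. Starting from $J=I$, take these neighbors as $P_i$, remove $i$ from $J$, and repeat. $\square$

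**Lemma A2.** *Suppose that $t\ge2s$. Let $i_1,\dots,i_p$ be distinct left vertices with weights $a_1\ge\dots\ge a_p\ge0$, and let $T$ consist of the first $\min\{s,p\}$ of them. Give each edge the weight of its left end. Call an edge $(i_j,l)$ repeated if $l\in\Gamma(T)$ and $l\in\Gamma(i_{j'})$ for some $j'<j$. The total weight of the repeated edges is at most $3\theta r\sum_ja_j$.*

**Proof.** Consider a set $J$ of at most $t$ of these vertices. The number of edges from $J$ that end at a neighbor of an earlier vertex of $J$ is $r|J|-|\Gamma(J)|\le\theta r|J|$.

For $j\le s$, the first $j$ vertices therefore have at most $\theta rj$ repeated edges. For $j>s$, split $i_{s+1},\dots,i_j$ into at most $j/s$ sets $T'$ of size at most $s$. Taking $J=T\cup T'$ shows that each $T'$ has at most $2\theta rs$ repeated edges.

In all cases, the first $j$ vertices have at most $3\theta rj$ repeated edges. Summation by parts proves the claim. $\square$

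**Lemma A3.** *Let $\ell\ge1$ and $p\ge16$ be integers, and divide $\ell p$ coordinates into $\ell$ segments of length $p$. There is a set $\mathcal C$ of at least $p^{\ell/2}$ vectors with pairwise $l_1$ distances at least $1/2$, each having exactly one nonzero entry, equal to $1/\ell$, in every segment.*

**Proof.** Identify such vectors with words in $[p]^\ell$. At most $2^\ell p^{\ell/4}\le p^{\ell/2}$ words differ from a given word in fewer than $\ell/4$ positions. A maximal set with pairwise Hamming distances at least $\ell/4$ therefore has the required size. $\square$

**Lemma A4.** *Let $K\subseteq\mathbb R^g$ be a subspace such that $\|u\|_1\le C\|u_{T^c}\|_1$ for all $u\in K$ and all $|T|\le\lceil k/2\rceil+1$. Then*

$$\operatorname{codim}K\ge\min\{g,k/2\}\qquad\text{and}\qquad\operatorname{codim}K\ge\frac{k\log(1+g/k)}{16\log(4C+5)}.$$

**Proof.** The subspace $K$ contains no nonzero vector supported on such a set $T$. This proves the first bound. If $g<16k$, the first bound implies the second.

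Suppose that $g\ge16k$. Apply Lemma A3 with $\ell=\lceil k/4\rceil$ and $p=\lfloor g/k\rfloor$. A difference $z$ of two elements of $\mathcal C$ has support $T$ of size at most $2\ell\le\lceil k/2\rceil+1$. For $u\in K$,

$$\|z\|_1\le\|z-u\|_1+C\|u_{T^c}\|_1\le(C+1)\|z-u\|_1.$$

The image of $\mathcal C$ in the quotient space $l_1^g/K$ thus lies in the unit ball and is $1/(2C+2)$-separated. Comparing volumes gives

$$p^{\ell/2}\le(4C+5)^{\operatorname{codim}K}.$$

Since $p^2\ge1+g/k$, the second bound follows. $\square$

## Appendix B

**Proof of Theorem 6.** We write $\|\cdot\|$ for $\|\cdot\|_N$ and $\sigma$ for $\sigma_s(x)_N$.

We first bound the number of selected groups. Each iteration of Step 2 adds at most $(1-2\theta)r$ elements to $\Omega$. As long as $|I|\le t$, expansion gives

$$(1-\theta)r|I|\le|\Gamma(I)|\le|\Omega_0|+(1-2\theta)r|I|.$$

Hence $|I|\le|\Omega_0|/(\theta r)<t$. Since $I$ grows by one element at a time, Step 2 stops with $|I|<t$. Lemma A1 then provides the sets $P_i$. At termination,

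$$\Omega=\Omega_0\cup\Gamma(I),\qquad|\Gamma(j)\cap\Omega|\le2\theta r\quad(j\notin I).\tag{A1}$$

Next we estimate the unselected part $z=x-x_I$. Order the indices outside $I$ by decreasing weight $N(x_i)$, and define $T$ and the repeated edges as in Lemma A2. Then

$$\|z\|-\|z_T\|\le\sigma.\tag{A2}$$

Among the edges from $[g]\setminus I$ to a vertex $l\in\Gamma(T)$, exactly one is not repeated, and it starts in $T$. By the triangle inequality, $rN((Wz)_l)$ is at least the total weight of the edges from $T$ to $l$, minus twice the weight of the repeated edges at $l$. Summing over $l\in\Gamma(T)\setminus\Omega$ and using (A1) and Lemma A2, we get

$$\sum_{l\in\Gamma(T)\setminus\Omega}N((Wz)_l)\ge(1-2\theta)\|z_T\|-6\theta\|z\|\ge\|z_T\|-8\theta\|z\|.$$

For $l\notin\Omega$ we have $(Wz)_l=y_l-e_l$ and $N(y_l)\le\eta/(sr)$. The sum has at most $sr$ terms, so it is at most $\eta+\|e\|$. Combining this with (A2) gives

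$$\|z\|\le\frac{\sigma+\eta+\|e\|}{1-8\theta}.\tag{A3}$$

It remains to estimate the error on $I$. Define

$$(By)_i=\frac r{|P_i|}\sum_{l\in P_i}y_l\qquad(i\in I).$$

Step 3 solves $BWx^*=By$. Since the $P_i$ are disjoint, the column sums of $B$ are at most $1/(1-2\theta)$. The entries of $BW$ are

$$(BW)_{ij}=\frac{|P_i\cap\Gamma(j)|}{|P_i|},\qquad i\in I,\ j\in[g].$$

In particular, $(BW)_{ii}=1$. For every $j\in[g]$,

$$\sum_{i\in I,\ i\ne j}(BW)_{ij}\le\gamma:=\frac{2\theta}{1-2\theta}<1.$$

For $j\in I$, this follows from $|\Gamma(j)\setminus P_j|\le2\theta r$. For $j\notin I$, it follows from (A1). The restriction of $BW$ to the columns in $I$ is therefore invertible. So Step 3 has a unique solution, which can be computed in polynomial time.

Put $v=x^*-x_I$. Then $BWv=BWz+Be$, and (4) gives

$$(1-\gamma)\|v\|\le\gamma\|z\|+\frac{\|e\|}{1-2\theta}.$$

Equivalently, $(1-4\theta)\|v\|\le2\theta\|z\|+\|e\|$. Together with (A3), this yields

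$$\|x-x^*\|=\|v\|+\|z\|\le\frac{\|z\|+\|e\|}{1-4\theta}\le\frac{\sigma+\eta+2\|e\|}{(1-4\theta)(1-8\theta)}\le\frac{\sigma+\eta+2\|e\|}{1-12\theta}.\qquad\square$$
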